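# Channel Monotonicity of Optimal Transmission Policies over Gauss–Markov Fading: A Sharp Threshold at Diversity Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a buffered link that minimizes average power under a bound on average delay. The power is a smooth, strictly convex function of the rate, such as the Shannon cost, divided by the channel gain. Under i.i.d. fading, the optimal rate increases with the gain. We determine when this remains true under Gauss–Markov Nakagami-$m$ fading.

If $m\ge2$, it holds for every correlation, every peak rate, every bounded stationary arrival process independent of the channel, and every strictly feasible delay bound. If $m<2$, which includes Rayleigh fading, it can fail at every positive correlation. With constant-rate traffic and no peak constraint, all policies that are monotone in the gain are then strictly suboptimal for every sufficiently large delay bound. With a suitable three-state Markov source, the optimal policy even empties the buffer at one gain and stays silent at a better one. For deterministic traffic, a weaker property holds for all $m$: the transmitter is active exactly when the gain exceeds a cutoff.

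**Index Terms**

Markov fading, diversity, transmission scheduling, monotone policies, constrained Markov decision processes.

## I. INTRODUCTION AND RELATED WORK

A basic rule of opportunistic communication is to send more when the channel is better. Without a delay constraint, it follows from water-filling [4]. With a buffer and a bound on average delay, the rate must also respond to the backlog [2]. For i.i.d. fading, the rule remains valid at each fixed backlog [1], [3].

Fading is usually correlated, however. A good channel now then predicts a good channel later, so it lowers both the cost of sending and the cost of waiting. Agarwal, Borkar and Karandikar [1] obtained monotonicity in the backlog and in the last arrival under Markov fading. For the channel state, they explained why the two effects compete and concluded that no general statement is available.

Later work on correlated channels proves monotonicity in the backlog [5], [6]. For the channel state, Ding, Sadeghi and Kennedy [7] give a sufficient condition for finite-state channels and finite buffers. Hoang and Motani [8] find correlated channel models in which the throughput-optimal rate rises as the gain falls toward outage. Threshold results are known for Markov arrivals [9] and for partially observed two-state channels [10], and counterexamples are known for energy harvesting transmitters [11]. In inventory theory, mean reversion gives monotonicity in a linear purchase price [12]. To our knowledge, the question has remained open for the standard continuous model, in which the complex channel is a first-order Gaussian autoregression.

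We answer it for this model. The answer depends on the diversity order $m$, the number of independent Rayleigh branches being combined, which we also allow to be fractional.

1) For $m\ge2$, the optimal rate is nondecreasing in the gain, for all correlations, bounded stationary traffic and strictly feasible delay bounds (Theorem 1).

2) For every $m<2$ and every positive correlation, this fails at large delays with constant-rate traffic and no peak constraint (Theorem 2).

3) For every $m<2$ and every positive correlation, there is a three-state source for which even the decision whether to transmit is not a threshold rule (Theorem 3). For deterministic traffic it is a threshold rule, whatever $m$ is (Theorem 4).

Thus the rule can fail on a single-antenna Rayleigh link, and a second independent branch restores it. The threshold differs from the familiar value $m=1$, above which channel inversion has finite mean power.

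The main device is to measure marginal costs in units of the current price of energy. This is a change of numéraire, as in [13]. In these units the one-slot optimization does not involve the channel, and all channel dependence passes through one linear operator. The Poisson–gamma form of the fading kernel [14] writes this operator with weights $j/(j+m-2)$. These are nondecreasing in $j$ exactly when $m\ge2$. We also use the monotone construction of Loynes [15] and a total positivity argument in the manner of Karlin [16].

Section II gives the model and Section III states the results. Section IV treats the finite horizon problem, and Section V the average cost and constrained problems. Section VI treats $m<2$. Section VII concludes, and the Appendix proves Theorem 4.

## II. MODEL, PROBLEM FORMULATION AND PRELIMINARIES

### A. System Model

We use the fluid queue of [1], started empty:

$$x_{n+1}=x_n-y_n+w_{n+1},\qquad x_0=w_0,\qquad 0\le y_n\le x_n\wedge y_{max}. \tag{1}$$

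Here $y_{max}\in(0,\infty]$. Sending $y$ at channel gain $g$ takes energy $F(y)/g$, so the channel state $\mu$ of [1] is $1/g$.

The arrivals are $w_n=w(a_n)\in[0,w_{max}]$, where $(a_n)_{n\in\mathbb Z}$ is a stationary Markov chain on a standard Borel space. Taking $a_n$ to be the arrival history covers every bounded stationary process. The traffic is *deterministic* if $a_{n+1}$ is a function of $a_n$, as for constant or periodic traffic.

The gains $(g_n)_{n\in\mathbb Z}$ form a stationary Markov chain independent of the arrivals. Fix $m>0$ and $r\in(0,1)$, and put $\theta=1-r$ and $\alpha=r/\theta$. The transition density is

$$q(g,h)=\sum_{k\ge0}e_k(\alpha g)\,\gamma_{m+k}(h),\qquad e_k(t)=\frac{e^{-t}t^k}{k!},\qquad \gamma_b(h)=\frac{h^{b-1}e^{-h/\theta}}{\theta^b\,\Gamma(b)}. \tag{2}$$

The stationary law is gamma with shape $m$ and scale one, and $r$ is the correlation of successive gains. For integer $m$, this is the law of $g_n=\|H_n\|^2$, where

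$$H_{n+1}=\sqrt r\,H_n+\sqrt{1-r}\,Z_{n+1}$$

and the $Z_n$ are independent standard complex Gaussian vectors in $\mathbb C^m$. Rayleigh fading is the case $m=1$.

Write $s_n=(a_n,g_n)$. A policy chooses $y_n$ as a measurable function of $(s_k)_{k\le n}$ and an independent random seed. A prime on $s,a,w$ or $g$ denotes its value in the next slot.

### B. Problem Formulation

**Definition 1:** The average power and average backlog of a policy $\pi$ are

$$P(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n<N}E\frac{F(y_n)}{g_n},\qquad D(\pi)=\limsup_{N\to\infty}\frac1N\sum_{n<N}Ex_n .$$

As in [1], we refer to $D$ as the delay. The *unconstrained problem* is to minimize $P+\lambda D$ for a given $\lambda>0$. Its value is $\rho(\lambda)$. The *constrained problem* is to minimize $P$ subject to $D\le\bar D$. We take $\bar D$ strictly feasible, meaning that

$$\bar D>D_{min}:=\inf\{D(\pi):P(\pi)<\infty\}.$$

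**Definition 2:** A policy is *channel-monotone* if each $y_n$ is nondecreasing in $g_n$ when its other arguments are held fixed.

This includes every stationary rule $y(x,a,g)$ that is nondecreasing in $g$. It also allows history dependence and randomization.

### C. Mathematical Preliminaries and Assumptions

The following assumptions hold throughout.

1) $F$ is continuously differentiable and strictly convex on $[0,\infty)$, with $F(0)=0$ and $F'(0)>0$. If $y_{max}=\infty$, then $F'(y)$ grows at least like a positive power of $y$. The Shannon cost $F(y)=e^y-1$ qualifies.

2) $D_{min}<\infty$. This is automatic when $y_{max}>w_{max}$ (Lemma 7).

We use four elementary consequences of (2).

- **(Q1)** The density $q$ is continuous and positive on $(0,\infty)^2$. In particular, the channel is ergodic.
- **(Q2)** The law of $g'$ is stochastically increasing in $g$. Also, $\Pr(g'\ge R\mid g)\ge\eta(R):=\int_R^\infty\gamma_m>0$.
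- **(Q3)** Given $g$, the gain $g'$ has mean $rg+m\theta$ and variance $2r\theta g+m\theta^2$. Hence $g'/g\to r$ in probability as $g\to\infty$.
- **(Q4)** For $\tau\ge0$, $E[e^{-\tau g'}\mid g]=(1+\theta\tau)^{-m}\exp\{-gr\tau/(1+\theta\tau)\}$.

Let $f=F'$ on $[0,y_{max})$ and $f=\infty$ on $[y_{max},\infty)$. For nondecreasing $U:[0,\infty)\to[0,\infty]$, define

$$Y[U](x)=\mathrm{Leb}\{y\in[0,x]:f(y)<U(x-y)\},\qquad M[U](x)=\sup_{0\le y\le x}\min\{f(y),U(x-y)\}. \tag{3}$$

Since $f$ and $U$ are nondecreasing, for every $y\in[0,x]$ we have

$$\min\{f(y),U(x-y)\}\le M[U](x)\le\max\{f(y),U(x-y)\},\qquad M[U](x)\le\min\{f(x),U(x)\}. \tag{4}$$

**Lemma 1:**

i) Let $U$ be the right derivative of a finite convex function $W$. Then $Y[U](x)$ is the unique minimizer of $F(y)+W(x-y)$ over $0\le y\le x\wedge y_{max}$. The right derivative of the minimum in $x$ is $M[U](x)$.

ii) $Y[U](x)$, $x-Y[U](x)$ and $M[U](x)$ are nondecreasing in $x$. In particular, $Y[U]$ is 1-Lipschitz. Both $Y$ and $M$ are nondecreasing in $U$.

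iii) If $U_k\to U$ pointwise, then $Y[U_k]\to Y[U]$ and $M[U_k]\to M[U]$ pointwise.

*Proof:* i) The derivative of the objective is $f(y)-U(x-y)$ almost everywhere. It is strictly increasing on the feasible interval, which identifies the minimizer.

The minimum fills the amount $x$ with the cheapest increments of $F$ and $W$. So its right derivative is at least $t$ if and only if $x\ge\mathrm{Leb}\{f<t\}+\mathrm{Leb}\{U<t\}$. By right continuity, this holds if and only if some $y\in[0,x]$ has $f(y)\ge t$ and $U(x-y)\ge t$.

ii) Use (3) and the identity $x-Y[U](x)=\mathrm{Leb}\{z\in[0,x]:f(x-z)\ge U(z)\}$.

iii) At most one $y<y_{max}$ satisfies $f(y)=U(x-y)$, so bounded convergence applies to $Y$. For $M$, round $y$ down to a fine finite grid that contains $0$, and also $y_{max}$ if $y_{max}\le x$. This changes the supremum by an arbitrarily small amount, uniformly in $U$. ∎

## III. SUMMARY OF MAIN RESULTS AND PROOF OUTLINE

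Section V constructs stationary deterministic rules $y^*_\lambda(x,a,g)$ for $\lambda\ge0$. For $\lambda>0$, the rule $y^*_\lambda$ is the vanishing discount limit of the discount-optimal rules, and it solves the unconstrained problem. The rule $y^*_0$ is its limit as $\lambda\downarrow0$. Every constrained problem is solved by one of these rules. We write $P_\lambda$ and $D_\lambda$ for their power and delay. For i.i.d. arrivals the rules do not depend on $a$, and we omit it.

### A. Diversity Order at Least Two

**Theorem 1:** Let $m\ge2$. For every $\lambda\ge0$, the rule $y^*_\lambda(x,a,g)$ is nondecreasing in $x$ and in $g$, and $F'(y^*_\lambda(x,a,g))/g$ is nonincreasing in $g$. In particular, the unconstrained and constrained problems have optimal policies that are stationary, deterministic and channel-monotone.

For the Shannon cost, the theorem says that

$$0\le y^*_\lambda(x,a,h)-y^*_\lambda(x,a,g)\le\log(h/g)\qquad\text{for }g<h.$$

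The response to the channel thus lies between that of channel inversion and that of water-filling.

### B. Diversity Order Below Two

**Theorem 2:** Let $m<2$ and $y_{max}=\infty$. Let the arrivals be i.i.d., with $Ew>0$ and

$$rF'(w_{max})<EF'(w). \tag{5}$$

Define $x_*>w_{max}$ by $F'(x_*)=EF'(w)/r$.

1) For every compact $I\subset(x_*,\infty)$, there is a $\bar g$ such that $y^*_0(x,\cdot)$ is strictly decreasing on $[\bar g,\infty)$ for all $x\in I$.

2) For every sufficiently large $\bar D$, the infimum of $P$ over channel-monotone policies with $D\le\bar D$ is strictly larger than the optimal power.

Condition (5) holds for constant-rate traffic at every $r$. It holds for any bounded i.i.d. traffic when $r$ is small enough.

**Theorem 3:** Let $m<2$, and let $r$, $F$ and $y_{max}$ be arbitrary. There exist an irreducible, stochastically monotone three-state arrival chain, a weight $\lambda>0$, a pair $(x,a)$ visited with positive frequency, and gains $g^-<g^+$ such that

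$$y^*_\lambda(x,a,g^-)=x>0,\qquad y^*_\lambda(x,a,g^+)=0 .$$

No channel-monotone policy is optimal for this $\lambda$.

Theorems 1 and 3 give the dichotomy. For any fixed $r$, $F$ and $y_{max}$, a channel-monotone optimal policy exists for all admissible traffic and all $\lambda>0$ **if and only if $m\ge2$**.

Some structure survives at every diversity order.

**Theorem 4:** Let $m>0$ and $\lambda>0$.

1) If the traffic is deterministic, then $y^*_\lambda(x,a,g)>0$ implies $y^*_\lambda(x,a,h)>0$ for all $h>g$.

2) For any traffic, $y^*_\lambda(x,a,\cdot)$ is nondecreasing on $(0,1/\alpha]$. It is nondecreasing everywhere if $y_{max}<\infty$ and $\lambda\ge\alpha F'(y_{max})$.

The proofs proceed as follows.

1) We differentiate the finite horizon Bellman equation in the backlog and multiply by the gain. For $m\ge2$, the resulting recursion preserves monotonicity in the gain (Section IV).

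2) The marginal costs increase with the horizon and with the discount factor. This allows a direct passage to the average cost, although $1/g$ is unbounded (Section V).

3) For $m<2$, the channel operator turns an eventually constant function into an eventually strictly decreasing one. We show that the optimal policy drains the buffer at high gains, uniformly as $\lambda\downarrow0$. This puts the marginal cost in that form (Section VI).

*Note 1:* For integer $m$, the threshold has a simple interpretation. On $\mathbb C^m\setminus\{0\}$, the Laplacian of the energy price $\|H\|^{-2}$ is $4(2-m)\|H\|^{-4}$. When $m<2$, small fluctuations of the channel raise the expected price, and the relative rise is larger for a weaker channel. A weaker channel then gives more reason to hurry. When $m\ge2$, this incentive is absent.

## IV. FINITE HORIZON PROBLEM

Fix $\lambda>0$ and a discount factor $\beta\in(0,1]$. Starting from $W^{(0)}=0$, the Bellman recursion is

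$$V^{(n)}(x,s)=\lambda x+\min_{0\le y\le x\wedge y_{max}}\Big[\frac{F(y)}g+W^{(n)}(x-y,s)\Big],\qquad W^{(n+1)}(z,s)=\beta E[V^{(n)}(z+w',s')\mid s]. \tag{6}$$

By induction, these functions are finite, convex, nondecreasing and Lipschitz in the backlog, uniformly in $s$.

Let $G^{(n)}(z,s)$ be the right derivative of $W^{(n)}$ in $z$. It is the marginal cost of leaving data in the buffer. Let $\lambda+p^{(n)}(x,s)$ be the right derivative of $V^{(n)}$. In units of the current price $1/g$, these marginal costs become

$$U^{(n)}=gG^{(n)},\qquad u^{(n)}=gp^{(n)}.$$

By Lemma 1, the minimizer in (6) is $Y[U^{(n)}(\cdot,s)](x)$, and

$$u^{(n)}(\cdot,s)=M[U^{(n)}(\cdot,s)],\qquad G^{(n+1)}(z,s)=\beta\big(\lambda+E[p^{(n)}(z+w',s')\mid s]\big). \tag{7}$$

For $\varphi\ge0$, define

$$K\varphi(g)=g\int_0^\infty\frac{\varphi(h)}h\,q(g,h)\,dh .$$

Since the arrivals and the channel are independent, the second equation in (7) reads

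$$U^{(n+1)}(z,a,g)=\beta\Big(\lambda g+E\big[Ku^{(n)}(z+w',a',\cdot)(g)\bigm| a\big]\Big). \tag{8}$$

**Lemma 2:** We have $K\varphi(g)=\sum_{j\ge0}e_j(\alpha g)\,d_j$, where $d_0=0$ and

$$d_j=\frac j\alpha\int\frac{\varphi(h)}h\,\gamma_{j+m-1}(h)\,dh\qquad(j\ge1).$$

If $j\ge1$ and $j+m>2$, then

$$d_j=\frac1r\cdot\frac j{j+m-2}\int\varphi(h)\,\gamma_{j+m-2}(h)\,dh . \tag{9}$$

If $m\ge2$, then $K$ maps nonnegative nondecreasing functions to nondecreasing functions.

*Proof:* In (2), use $g\,e_{j-1}(\alpha g)=(j/\alpha)\,e_j(\alpha g)$. For (9), use $\gamma_b(h)/h=\gamma_{b-1}(h)/(\theta(b-1))$ for $b>1$, together with $\alpha\theta=r$.

Let $m\ge2$ and let $\varphi\ge0$ be nondecreasing. The factor $j/(j+m-2)$ is nondecreasing in $j\ge1$. So is the integral in (9), because gamma laws increase stochastically with their shape. Hence $(d_j)_{j\ge0}$ is nondecreasing. Poisson laws increase stochastically with their mean, which gives the claim. ∎

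**Lemma 3:** For every $m$, the function $G^{(n)}(z,a,g)$ is nondecreasing in $z$, $n$, $\beta$ and $\lambda$, and nonincreasing in $g$. If $m\ge2$, then $U^{(n)}(z,a,g)$ is nondecreasing in $g$.

*Proof:* We use induction from $G^{(0)}=0$. The recursion (7) preserves order, which gives monotonicity in $z,n,\beta$ and $\lambda$.

If $G^{(n)}$ is nonincreasing in $g$, then so is

$$p^{(n)}(x,s)=\sup_y\min\{f(y)/g,\;G^{(n)}(x-y,s)\}.$$

By (Q2), so is $G^{(n+1)}$.

If $U^{(n)}$ is nondecreasing in $g$, then so is $u^{(n)}$, because the map $M$ does not involve $g$. For $m\ge2$, Lemma 2 and (8) give the same property for $U^{(n+1)}$. ∎

## V. AVERAGE COST AND CONSTRAINED PROBLEMS

Define the monotone limits

$$G^\beta_\lambda=\lim_{n\to\infty}G^{(n)},\qquad G_\lambda=\lim_{\beta\uparrow1}G^\beta_\lambda,\qquad G_0=\lim_{\lambda\downarrow0}G_\lambda,$$

with values in $[0,\infty]$. For $\lambda\ge0$, put

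$$U_\lambda=gG_\lambda,\qquad u_\lambda=M[U_\lambda],\qquad p_\lambda=u_\lambda/g,\qquad y^*_\lambda=Y[U_\lambda].$$

For $\lambda>0$, Lemma 1 iii) and monotone convergence show that $G_\lambda$ is also the limit of (7) with $\beta=1$, and that

$$G_\lambda(z,s)=\lambda+E[p_\lambda(z+w',s')\mid s]. \tag{10}$$

We need one observation, following [15]. Consider any rule of the form $Y[U(\cdot,s)]$, and start it from an empty buffer in slot $-k$. By Lemma 1 ii), the backlog and the rate in slot $0$ increase with $k$. By stationarity, $Ex_n$ and $E[F(y_n)/g_n]$ in (1) therefore increase with $n$, and $D$ and $P$ are their limits. If $D<\infty$, letting $k\to\infty$ gives a stationary adapted trajectory with mean backlog $D$ and mean power $P$.

Write $c_n=\lambda x_n+F(y_n)/g_n$ for the cost in slot $n$.

**Lemma 4:** For every $\lambda>0$ and every policy,

$$P_\lambda+\lambda D_\lambda\le\limsup_{N\to\infty}\frac1N\sum_{n<N}Ec_n .$$

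In particular, $P_\lambda+\lambda D_\lambda=\rho(\lambda)$.

*Proof:* For $\beta<1$, the functions in (6) increase with $n$. They are bounded by the finite cost of never transmitting, and they are Lipschitz with constant $\lambda/(1-\beta)$. Their limits therefore satisfy the Bellman equation, with minimizer $y^\beta=Y[gG^\beta_\lambda]$. The limiting value is a lower bound on the cost of every policy. Since it is nonnegative, iterating the equation shows that $y^\beta$ attains it.

Let $c^\beta_n$ and $c^*_n$ be the slot costs of $y^\beta$ and $y^*_\lambda$. Since $Ec^\beta_n$ increases with $n$, for each $k$ we have

$$\beta^kEc^\beta_k\le(1-\beta)\sum_n\beta^nEc^\beta_n\le(1-\beta)\sum_n\beta^nEc_n .$$

As $\beta\uparrow1$, the 1-Lipschitz rules $y^\beta$ converge to $y^*_\lambda$, so $c^\beta_k\to c^*_k$ pathwise. The upper limit of the right side is at most $\limsup_NN^{-1}\sum_{n<N}Ec_n$, by the Abelian inequality. Fatou's lemma bounds $Ec^*_k$ by the same quantity. Now let $k\to\infty$. ∎

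**Lemma 5:** $D_\lambda$ is nonincreasing and continuous on $(0,\infty)$. It tends to $D_{min}$ as $\lambda\to\infty$ and to $D_0\le\infty$ as $\lambda\downarrow0$. Every constrained problem is solved by $y^*_\lambda$ for some $\lambda\ge0$.

*Proof:* By Lemmas 1 and 3, the backlog is pathwise nonincreasing in $\lambda$. Interchanging increasing limits gives $D_\lambda\uparrow D_0$. For every policy, Lemma 4 gives $D_\lambda\le D(\pi)+P(\pi)/\lambda$. This identifies the limit at infinity.

Fix $\lambda>0$. Let $(x^\pm_n,y^\pm_n)$ be the limits of the stationary trajectories as the weight tends to $\lambda$ from the right and from the left. The function $\rho$ is finite and concave, hence continuous. By Fatou's lemma, both limits have mean cost at most $\rho(\lambda)$.

On the other hand, every stationary adapted feasible trajectory $(\bar x_n,\bar y_n)$ has mean cost at least $\rho(\lambda)$. Indeed, the policy $y_n=\bar y_n\wedge x_n$ keeps $x_n\le\bar x_n$.

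Apply this to the two limits and to their midpoint. Both limits have cost exactly $\rho(\lambda)$, and strict convexity forces $y^+_n=y^-_n$ almost surely. Their powers agree, so their delays agree. This proves continuity.

If $\bar D<D_0$, choose $\lambda>0$ with $D_\lambda=\bar D$ and apply Lemma 4. If $\bar D\ge D_0$, then $y^*_0$ is feasible. By Fatou's lemma and Lemma 4, $P_0\le\liminf_{\lambda\downarrow0}P_\lambda\le P(\pi)$ for every $\pi$ with finite delay. ∎

*Proof of Theorem 1:* Lemma 3 passes to the limit. Hence $U_\lambda$ is nondecreasing in $g$, and by Lemma 1 the rule $y^*_\lambda$ is nondecreasing in $x$ and $g$. Lemmas 4 and 5 give optimality.

Let $g<h$, and let $y_g\le y_h$ be the corresponding rates. If they are equal, then $F'(y_h)/h\le F'(y_g)/g$ trivially. Otherwise, for $y_g<y<\tilde y<y_h$, (3) and Lemma 3 give

$$\frac{F'(\tilde y)}h<G_\lambda(x-\tilde y,a,h)\le G_\lambda(x-y,a,g)\le\frac{F'(y)}g .$$

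Let $y\downarrow y_g$ and $\tilde y\uparrow y_h$. ∎

*Note 2:* This proof uses only that the stationary channel is stochastically monotone and that $K$ preserves monotonicity. It therefore also covers autoregressive log-normal shadowing, $g'=g^\nu\zeta$, with $0\le\nu<1$ and $\zeta$ independent and log-normal. In that case $K\varphi(g)=g^{1-\nu}E[\varphi(g^\nu\zeta)/\zeta]$.

## VI. DIVERSITY ORDER BELOW TWO

Lemma 6 describes the channel operator for $m<2$. Lemmas 7–9 bound the marginal costs uniformly for small $\lambda$. Lemma 10 converts a reversal of the optimal rule into a loss for all channel-monotone policies.

**Lemma 6:** Let $m<2$, and let $\bar g,c,C>0$. There is a $\tilde g$ with the following property. If $0\le\varphi(h)\le Ch$ for all $h$, and $\varphi$ is nonincreasing and at least $c$ on $[\bar g,\infty)$, then $K\varphi$ is strictly decreasing on $[\tilde g,\infty)$. Moreover, $K\varphi(g)\to\varphi(\infty)/r$ as $g\to\infty$.

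*Proof:* All constants below are independent of $\varphi$. For $j\ge2$, put

$$t_j=\int\varphi(h\vee\bar g)\,\gamma_{j+m-2}(h)\,dh .$$

This sequence is nonincreasing, is at least $c$, and tends to $\varphi(\infty)$. It differs from the integral in (9) by at most

$$C\bar g\int_0^{\bar g}\gamma_{j+m-2}\le C\bar g\,\frac{(\bar g/\theta)^{j+m-2}}{\Gamma(j+m-1)}=o(j^{-2}).$$

Hence $d_j\to\varphi(\infty)/r$, which gives the limit of $K\varphi$.

The weights in (9) have increments

$$\frac{j+1}{j+m-1}-\frac j{j+m-2}=-\frac{2-m}{(j+m-1)(j+m-2)} .$$

So there are $\varepsilon>0$ and $j_0$ with $d_{j+1}-d_j\le-\varepsilon(j+1)^{-2}$ for $j\ge j_0$. Also, $0\le d_j\le Cj/\alpha$ for all $j$. Termwise differentiation and Jensen's inequality give, for a constant $C_1$,

$$\frac d{dt}\sum_je_j(t)d_j=\sum_je_j(t)(d_{j+1}-d_j)\le C_1\sum_{j<j_0}e_j(t)-\frac\varepsilon{(t+1)^2}.$$

The first term on the right decays exponentially. The derivative is therefore negative for all large $t$. ∎

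For the rest of this section, assume $y_{max}>w_{max}$. Fix $L\in(w_{max},y_{max})$. Choose $R_0>0$ so small that $\eta(R_0)L>w_{max}$, and put $B=1/(\eta(R_0)L-w_{max})$.

**Lemma 7:** We have $D_{min}<\infty$. For every arrival chain bounded by $w_{max}$ and every $\lambda\ge0$,

$$G_\lambda(z,s)\le\Lambda(z):=F'(L)/R_0+\lambda B(L+z).$$

*Proof:* Consider the policy that sends $x\wedge L$ when $g\ge R_0$ and nothing otherwise. Its power is finite. Its residual backlog $z_n=x_n-y_n$ satisfies $Ez_{n+1}^2-Ez_n^2\le L^2-2Ez_n/B$, so its delay is finite.

Suppose that $G^{(n)}\le\Lambda$. By (4), $p^{(n)}(x,s)\le\Lambda(x)$. If $g\ge R_0$, then (4) gives the better bound $\Lambda(x)-\lambda BL$. To see this, use $y=L$ when $x\ge L$, and use $M[U](x)\le f(x)$ when $x<L$. Hence

$$G^{(n+1)}(z,s)\le\lambda+\Lambda(z+w_{max})-\eta(R_0)\lambda BL=\Lambda(z).$$

The bound passes to the limits. ∎

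Lemma 7 has two consequences. First, (10) also holds at $\lambda=0$, by dominated convergence, and $G_0$ and $p_0$ are bounded. Second, $U_\lambda$ is continuous in $g$, by the series in Lemma 2. By Lemma 1, $y^*_\lambda$ is then jointly continuous in $(x,g)$.

**Lemma 8:** For i.i.d. arrivals with $Ew>0$, we have $G_0(0,g)>0$ for every $g$.

*Proof:* For $\delta>0$, let $\sigma(g)=\min\{y:f(y)\ge\delta g\}$. By Assumption 1 and dominated convergence, we can fix $\delta$ with $E\sigma(g_0)<Ew$. Put

$$S_n=\sum_{k=1}^n\big(w_k-\sigma(g_k)\big),\qquad A_n=\{S_k\ge0\text{ for all }k\le n\}.$$

By the ergodic theorem, $S_n\to\infty$, so $(S_n)$ attains its minimum. By stationarity, $\Pr(A_\infty)>0$.

Fix $\lambda>0$. Let $\mathcal F_n$ be generated by the inputs up to slot $n$, and put

$$T_n=1_{A_n}\min\{\delta,G_\lambda(S_n,g_n)\}.$$

Use (10), and the lower bound in (4) with $y=\sigma(g_{n+1})$. This gives

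$$T_n\ge1_{A_n}\min\{\delta,\ \lambda+E[T_{n+1}\mid\mathcal F_n]\}.$$

Thus $(T_n)$ is a bounded supermartingale. Both $T_n$ and $E[T_{n+1}\mid\mathcal F_n]$ converge almost surely to the same limit $T_\infty$. On $A_\infty$ we obtain $T_\infty\ge\min\{\delta,\lambda+T_\infty\}$, so $T_\infty=\delta$ there. Therefore

$$EG_\lambda(0,g_0)\ge\delta\Pr(A_\infty).$$

The right side does not depend on $\lambda$. By Lemma 7 and dominated convergence, $G_0(0,\cdot)$ is positive on a set of positive measure. Finally, (4), (10) and (Q1) give

$$G_0(0,g)\ge E[\min\{F'(0)/g',\,G_0(0,g')\}\mid g]>0 .$$ ∎

**Lemma 9:** Let the arrivals be i.i.d. with $Ew>0$. Let $b\in(w_{max},y_{max})$ satisfy $rF'(b)<EF'(w)$. Then there is a $\bar g_1$ such that $U_\lambda(0,g)\ge F'(b)$ for all $g\ge\bar g_1$ and all $\lambda\ge0$.

*Proof:* It suffices to treat $\lambda=0$. Put $v=\min\{U_0(0,\cdot),F'(b)\}$. By (4),

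$$u_0(w,h)\ge\min\{F'(w),U_0(0,h)\}\ge\frac{F'(w)}{F'(b)}\,v(h).$$

Hence $U_0(0,\cdot)\ge\big(EF'(w)/F'(b)\big)Kv$.

Choose $r_1$ with $r<r_1<EF'(w)/F'(b)$, and note that $r_1<1$. We have

$$Kv(g)\ge r_1^{-1}\,\Pr(rg/2\le g'\le r_1g\mid g)\inf_{[rg/2,\,r_1g]}v .$$

By (Q3), there are $\kappa>1$ and $g_*$ such that

$$v(g)\ge\min\Big\{F'(b),\ \kappa\inf_{[rg/2,\,r_1g]}v\Big\}\qquad\text{for }g\ge g_* . \tag{11}$$

By Lemmas 3 and 8, $\varepsilon:=\inf_{[rg_*/2,\,g_*]}v$ is positive. Apply (11) successively on $[g_*,g_*r_1^{-k}]$ for $k=1,2,\ldots$ This gives $v\ge\varepsilon$ on $[rg_*/2,\infty)$. A second induction gives

$$v\ge\min\{F'(b),\kappa^k\varepsilon\}\quad\text{on }[(2/r)^{k-1}g_*,\infty).$$

Take $k$ large. ∎

Let $(x^*_n,y^*_n)$ denote the trajectory of $y^*_\lambda$. A set $\mathcal B$ of pairs $(x,a)$ has *positive frequency* if

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\Pr\big((x^*_n,a_n)\in\mathcal B\big)>0 .$$

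**Lemma 10:** Let $\lambda>0$. Let $\mathcal B$ have positive frequency, with $x$ bounded on $\mathcal B$. Let $J^-$ and $J^+$ be nondegenerate compact intervals of gains, with $J^-$ to the left of $J^+$. Suppose that, for some $\varepsilon>0$,

$$y^*_\lambda(x,a,g)\ge y^*_\lambda(x,a,h)+\varepsilon\qquad\text{for }(x,a)\in\mathcal B,\ g\in J^-,\ h\in J^+ .$$

Then there is an $\varepsilon_1>0$ such that every channel-monotone policy has $P+\lambda D\ge\rho(\lambda)+\varepsilon_1$.

*Proof:* Run a channel-monotone policy of finite cost alongside $y^*_\lambda$, on the same inputs. The midpoint $(y_n+y^*_n)/2$ is an admissible policy. Its slot cost is $(c_n+c^*_n)/2-\Delta_n$, where

$$\Delta_n=\frac1{g_n}\Big[\frac{F(y_n)+F(y^*_n)}2-F\Big(\frac{y_n+y^*_n}2\Big)\Big]\ge0 .$$

Lemma 4, applied to the midpoint, gives

$$P+\lambda D\ge\rho(\lambda)+2\liminf_{N\to\infty}\frac1N\sum_{n<N}E\Delta_n .$$

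Condition on the seed, on the inputs before slot $n$, and on $a_n$. Suppose that $(x^*_n,a_n)\in\mathcal B$. Since $y_n$ is nondecreasing in $g_n$, we have $|y_n-y^*_n|\ge\varepsilon/2$ either for all $g_n\in J^-$ or for all $g_n\in J^+$. On that interval, $\Delta_n$ is bounded below by a positive constant, by strict convexity and the bound on $y^*_n$.

By (Q1), both intervals have conditional probability bounded below when $g_{n-1}$ lies in a fixed compact subset of $(0,\infty)$. Choose this subset so that its complement has stationary probability less than half the frequency of $\mathcal B$. The lower limit above is then at least a positive constant that does not depend on the policy. ∎

*Note 3:* The following observation will verify positive frequency. Fix $\lambda>0$. Since $Ex^*_n\le D_\lambda$, one compact subset of $[0,\infty)\times(0,\infty)$ contains $(x^*_n,g_n)$ with probability at least $1/2$ for every $n$. On this event, by (Q1), the next gains follow any prescribed finite sequence of nondegenerate compact intervals with conditional probability bounded below, whatever the arrivals.

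Also, $U_\lambda\ge\lambda g$, so at gains above $F'(L)/\lambda$ the rule sends at least $x\wedge L$. Since $L>w_{max}$, a fixed number of such gains empties the buffer.

### A. Proof of Theorem 2

Choose $b\in(w_{max},x_*)$, put $d=b-w_{max}$, and take $\bar g_1$ from Lemma 9.

*Step 1: $U_0$ decreases at high gains.* For $g\ge\bar g_1$, we have $U_0(\cdot,g)\ge F'(b)$. Hence

$$u_0(x,g)=\begin{cases}F'(x),&x\le b,\\[2pt] \displaystyle\sup_{b\le y\le x}\min\{F'(y),U_0(x-y,g)\},&x\ge b.\end{cases} \tag{12}$$

We claim that for each $k\ge1$ there is a $\bar g_k\ge\bar g_1$ such that $u_0(x,\cdot)$ is nonincreasing on $[\bar g_k,\infty)$ for all $x\le w_{max}+kd$. For $k=1$, this is the first line of (12).

Assume the claim for $k$, and let $z\le kd$. By (10), $U_0(z,\cdot)=K\varphi_z$, where $\varphi_z=Eu_0(z+w,\cdot)$. On $[\bar g_k,\infty)$, the function $\varphi_z$ is nonincreasing and at least $F'(0)$. By Lemma 7, $\varphi_z(h)\le hF'(L)/R_0$.

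Lemma 6 now gives a $\bar g_{k+1}\ge\bar g_k$ such that

$$U_0(z,\cdot)\text{ is strictly decreasing on }[\bar g_{k+1},\infty)\text{ for all }z\le kd. \tag{13}$$

By (12), the claim follows for $x\le b+kd=w_{max}+(k+1)d$. This completes the induction. Lemma 6 also gives $U_0(0,g)\to EF'(w)/r=F'(x_*)$.

*Step 2: $U_0$ is continuous in the backlog.* Let $x<\tilde x$, and let $\omega$ be the modulus of continuity of $F'$ on $[0,\tilde x]$. In the supremum defining $u_0(\tilde x,g)$, replace $y$ by $(y-\tilde x+x)^+$. This gives

$$u_0(\tilde x,g)-u_0(x,g)\le\omega(\tilde x-x)+\min\{F'(0),U_0(\tilde x,g)\}-\min\{F'(0),U_0(x,g)\}.$$

So the jump of $p_0(\cdot,g)$ at any point is at most that of $G_0(\cdot,g)$, and it is zero when $g\ge\bar g_1$.

Let $J$ be the supremum of the jumps of $G_0(\cdot,g)$ over all backlogs and gains. It is finite by Lemma 7. By (10) and (Q2), $J\le(1-\eta(\bar g_1))J$. Hence $J=0$.

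*Step 3: part 1.* For all sufficiently large $g$ and all $x\in I$, Step 1 gives $U_0(x,g)>F'(0)$ and $U_0(0,g)<F'(x)$. By Step 2, $y^*_0(x,g)$ is then the unique solution in $(0,x)$ of

$$F'(y)=U_0(x-y,g).$$

Apply (13) with $kd\ge\max I$. The solution is strictly decreasing in $g$ beyond a level common to all $x\in I$.

*Step 4: a loss for small $\lambda$.* Take $I=[x_*+1,\,x_*+1+w_{max}]$, and fix $\bar g\le g^-<g^+$. The rules are 1-Lipschitz in $x$ and converge as $\lambda\downarrow0$. So there is a $\lambda_0>0$ such that

$$\min_{x\in I}\big[y^*_\lambda(x,g^-)-y^*_\lambda(x,g^+)\big]>0\qquad\text{for }0<\lambda\le\lambda_0 .$$

For each such $\lambda$, joint continuity extends this to intervals $J^\pm$ around $g^\pm$.

To see that $I$ has positive frequency, use Note 3. First prescribe high gains, which empty the buffer. Then prescribe a long run of gains below $F'(0)/\Lambda(\max I)$, with arrivals at least $Ew$. Nothing is sent during this run while the backlog is at most $\max I$. The backlog rises in steps of at most $w_{max}$, so it enters $I$.

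Lemma 10 applies. Every channel-monotone policy with $D\le D_\lambda$ therefore has $P\ge P_\lambda+\varepsilon_1$.

*Step 5: all large delays occur.* By Lemma 5, it remains to show that $D_0=\infty$. Suppose otherwise, and let $(\bar x_n)$ be the stationary backlog of $y^*_0$. By (3) and Step 2,

$$p_0(x,g)\le G_0\big(x-y^*_0(x,g),\,g\big).$$

By (10), $\Theta_n=p_0(\bar x_n,g_n)$ is then a bounded stationary submartingale. It converges almost surely, so stationarity forces $\Theta_{n+1}=\Theta_n$ almost surely.

By (4) and Lemma 8, $\Theta_n>0$. But $\Theta_{n+1}\le F'(\bar x_n+w_{max})/g_{n+1}$, and this is smaller than $\Theta_n$ with positive conditional probability. The contradiction proves part 2. ∎

### B. Proof of Theorem 3

Fix $w\in(0,y_{max})$. The source has states $0,1,2$, with arrivals $0,\xi,w$ respectively, and transition matrix

$$\begin{pmatrix}1-\delta&\delta&0\\ 1-\epsilon&0&\epsilon\\ \delta&0&1-\delta\end{pmatrix}.$$

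It is irreducible and stochastically monotone when $0<\delta\le\min\{\epsilon,1-\epsilon\}$. State 1 delivers a small packet, which is followed by either a long burst or a long silence.

Let hats refer to the problem with constant traffic $w$. By Lemma 9, there is a $\bar g_1$ such that $\hat U_\lambda(0,h)\ge F'(w)$ for all $h\ge\bar g_1$ and all $\lambda$. By Lemma 7, there is a $C$ such that $G_\lambda(z,s)\le C$ for $z\le2w$ and $\lambda\le1$. This constant does not depend on $\xi\in(0,w)$, $\epsilon$ or $\delta$.

*Choice of parameters.* Put $\varphi_-=F'(w)1_{[\bar g_1,\infty)}$. By Lemma 6, $K\varphi_-$ eventually decreases strictly to $F'(w)/r$. Choose $g^-$ with

$$A:=K\varphi_-(g^-)>F'(w)/r .$$

Choose $\epsilon$ with $F'(0)/A<\epsilon<rF'(0)/F'(w)$, so that $\epsilon<1$. Then choose $\xi\in(0,w)$ so small that $w+\xi<y_{max}$ and

$$\epsilon A>F'(\xi),\qquad \epsilon F'(w+\xi)/r<F'(0).$$

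Put $\varphi_+(h)=\min\{F'(w+\xi),Ch\}$. By the limit in Lemma 6, there is a $g^+>g^-$ with $\epsilon K\varphi_+(g^+)<F'(0)$.

In state 1, equation (10) reads

$$U_\lambda(z,1,g)=\lambda g+\epsilon\,Ku_\lambda(z+w,2,\cdot)(g)+(1-\epsilon)\,Ku_\lambda(z,0,\cdot)(g). \tag{14}$$

*Silence at $g^+$.* Let $S=\sup_gG_\lambda(\xi,0,g)$, which is finite. By (4) and (10),

$$S\le\lambda+\delta C+\sup_gE[\min\{S,F'(\xi)/g'\}\mid g].$$

By (Q2), for every $R>0$ this implies

$$S\le\frac{F'(\xi)}R+\frac{\lambda+\delta C}{\eta(R)} .$$

Hence $S\to0$ as $(\lambda,\delta)\to(0,0)$. By (4) and (14),

$$U_\lambda(\xi,1,g^+)\le(\lambda+S)g^++\epsilon K\varphi_+(g^+)<F'(0)$$

for all sufficiently small $\lambda$ and $\delta$. Fix such a $\lambda>0$. Then $y^*_\lambda(\xi,1,g^+)=0$ for all sufficiently small $\delta$.

*Full transmission at $g^-$.* In (7), discard the contribution from leaving state 2. By induction,

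$$G_\lambda(z,2,g)\ge\hat G^{\,1-\delta}_\lambda(z,g),$$

where the right side is the constant-traffic marginal cost with discount factor $1-\delta$. It increases to $\hat G_\lambda(z,g)$ as $\delta\downarrow0$. By (4) and monotone convergence,

$$\liminf_{\delta\downarrow0}Ku_\lambda(w,2,\cdot)(g^-)\ge K\big[\min\{F'(w),\hat U_\lambda(0,\cdot)\}\big](g^-)\ge A .$$

For small $\delta$, (14) now gives $U_\lambda(0,1,g^-)>F'(\xi)$. Hence $y^*_\lambda(\xi,1,g^-)=\xi$.

*Positive frequency.* By Note 3, a run of high gains empties the buffer. With conditional probability at least $\delta^2$, the source is in state 0 in the last slot of this run and in state 1 in the next. So the pair $(\xi,1)$ has positive frequency. Continuity in $g$ and Lemma 10 complete the proof. ∎

## VII. CONCLUSIONS

For first-order Gauss–Markov Nakagami fading, diversity order two is the exact threshold for monotonicity of the optimal rate in the gain. At or above it, the search for an optimal scheduler can be restricted to channel-monotone rules, for all bounded stationary traffic independent of the channel. Below it, this restriction can cause a strict loss even with constant-rate traffic. With Markov traffic, the on–off decision itself can fail to be a threshold rule.

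Two questions remain open for $m<2$. We have shown that the loss from channel monotonicity is positive, but we have not estimated its size, and it may be small in practice. We also do not know whether the cutoff property of Theorem 4 extends to random i.i.d. traffic.

## APPENDIX

### Proof of Theorem 4

We use (7) with $\beta=1$.

*Part 1.* For $m\ge2$, the claim follows from Theorem 1, so let $m<2$. Call a set of gains *upper* if, whenever it contains $g$, it contains every $h>g$. Let $\mathcal L$ consist of the functions

$$\ell(g)=\int_0^\infty e^{-tg}k(t)\,dt-b,\qquad 0\le k\le F'(0),\quad b\ge0,$$

with $k$ measurable. They are nonincreasing and bounded above by $F'(0)/g$. The function $F'(0)/g$ itself belongs to $\mathcal L$.

We prove by induction that $\{g:G^{(n)}(z,a,g)>\ell(g)\}$ is upper for all $z$, $a$ and $\ell\in\mathcal L$. This is clear for $n=0$.

Given $\ell$, define

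$$\tilde k(\tau)=r(1+\theta\tau)^{m-2}\,k\Big(\frac{r\tau}{1+\theta\tau}\Big),\qquad \tilde\ell(h)=\int_0^\infty e^{-\tau h}\,\tilde k(\tau)\,d\tau-b-\lambda .$$

Since $m<2$, we have $\tilde\ell\in\mathcal L$. Use (Q4) and substitute $t=r\tau/(1+\theta\tau)$, which ranges over $[0,\alpha)$. This gives

$$\ell(g)=\lambda+E[\tilde\ell(g')\mid g]+T(g),\qquad T(g)=\int_\alpha^\infty e^{-tg}k(t)\,dt .$$

The traffic is deterministic, so $a'$ and $w'$ are fixed by $a$. Therefore

$$G^{(n+1)}(z,a,g)-\ell(g)=\int\psi(h)\,q(g,h)\,dh-T(g),\qquad \psi=p^{(n)}(z+w',a',\cdot)-\tilde\ell . \tag{15}$$

By (4), $\min\{F'(0)/h,G^{(n)}\}\le p^{(n)}\le G^{(n)}$ at the same arguments. Also, $\tilde\ell(h)<F'(0)/h$. Hence $\psi(h)>0$ if and only if $G^{(n)}(z+w',a',h)>\tilde\ell(h)$.

By the induction hypothesis, $\{\psi>0\}$ is upper. It is nonempty, because $\tilde\ell$ is eventually negative. Let $h_*\ge0$ be its left endpoint.

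By (2), we can write

$$q(g,h)=e^{-\alpha g}\,\gamma_m(h)\,\Phi(gh),$$

where $\Phi$ is a power series with positive coefficients and $\Phi(0)=1$. The function $v\mapsto\log\Phi(e^v)$ is convex and increasing. So the ratio $\Phi(gh)/\Phi(gh_*)$ is nondecreasing in $g$ for $h>h_*$, and nonincreasing for $h<h_*$.

Multiply (15) by $e^{\alpha g}/\Phi(gh_*)$. The right side becomes

$$\int\psi(h)\,\gamma_m(h)\,\frac{\Phi(gh)}{\Phi(gh_*)}\,dh-\frac{e^{\alpha g}\,T(g)}{\Phi(gh_*)} .$$

The first term is nondecreasing in $g$, by the sign pattern of $\psi$. The subtracted term is nonincreasing, because $T$ involves only $t\ge\alpha$. The set where the expression is positive is therefore upper. This completes the induction.

Now take $\ell(g)=F'(0)/g$ and let $n\to\infty$. Unions of upper sets are upper, so $\{g:U_\lambda(z,a,g)>F'(0)\}$ is upper. By (3), $y^*_\lambda(x,a,g)>0$ if and only if $U_\lambda(z,a,g)>F'(0)$ for some $z<x$. The set of such gains is again a union of upper sets.

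*Part 2.* For $j\ge1$, the function $e_j$ increases on $[0,1]$. By Lemma 2, $K\varphi$ is therefore nondecreasing on $(0,1/\alpha]$ for every $\varphi\ge0$. By (8) and Lemma 1, so are $U_\lambda(z,a,\cdot)$ and $y^*_\lambda(x,a,\cdot)$.

If $\lambda\ge\alpha F'(y_{max})$ and $g\ge1/\alpha$, then $U_\lambda\ge\lambda g\ge F'(y_{max})$. The rule then sends the largest feasible amount, $x\wedge y_{max}$. ∎
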